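# The Memory–Delay Trade-off for Online Detection of Emerging Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xie and Xie proposed Spectral-CUSUM, and a memory-saving subspace tracker, to detect $m$ communities emerging in the precision matrix of Gaussian observations on $n$ nodes. We determine how small the delay can be for any procedure that keeps $s$ bits between observations. Let $m$ be fixed, let the signal-to-noise ratios lie between $\log^2 n$ and a polynomial in $n$, and let the required average run length $\gamma$ satisfy $\log^{6m+6}n\le\log\gamma\le s/n\le n$. For real-valued memberships, the minimax delay is $\frac n2\log(n^2/s)+O(n\log\log n)$, and an enlarged subspace tracker attains it. For 0–1 memberships, the same lower bound holds for every rotation-invariant procedure. For two equal 0–1 communities observed after removing the network average, we bound arbitrary procedures and place the leading constant between $1/8$ and $1/2$.

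## I. Introduction

A monitor on a large network has to react quickly while storing little. Zhang, Xie and Xie [1] model the emergence of communities as a low-rank change in a precision matrix, and they give two procedures:

- Spectral-CUSUM stores a sliding window of observations, which takes $n$ numbers per observation.
- Their subspace tracker stores only an $n\times m$ matrix.

Their analysis fixes $n$ and lets the average run length (ARL) grow. It leaves open what the saving in memory costs in expected detection delay (EDD), and whether a better use of the same memory could avoid that cost.

We answer this for memory sizes from $n\,\mathrm{polylog}\,n$ to $n^2$. For real-valued memberships, under Assumption 1 below, the best delay with $s$ bits is

$$\frac n2\log\frac{n^2}{s}+O(n\log\log n).$$

The lower bound allows unlimited computation. In the permitted range, the leading term depends on neither the ARL, the noise level, nor the number of communities. For two equal 0–1 communities with centered observations, we obtain the same leading term up to a factor of four.

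The main difficulty is memory polynomially larger than $n$. Such a memory can quickly collect about $s/n$ nats about a hidden direction, and $\sqrt n$ nats can suffice for detection when they concern a single axis. Counting information therefore excludes nothing once $s>n^{3/2}$. We show that the information must be spread out. To do so, we measure what the memory knows about a noisy copy of the hidden direction, at all noise levels simultaneously, and derive a recursion for this function.

Section II gives the model and Section III the procedure. Section IV states the upper and lower bounds. All proofs are in the appendix.

### A. Literature

*Subspace change detection* is studied in [1]–[3], which analyze specific procedures as the ARL grows. Our reduction from change detection to testing follows Lai [4].

*Streaming eigenvector estimation* by Oja's rule [5] needs order $n\log n$ samples from a random start [6], [7]. These results concern particular algorithms. Geometric growth of information drives the query lower bounds of [8].

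*Memory lower bounds* are closest to our work. Dagan, Kur and Shamir [9] show that finding an approximate null vector of $n-1$ Gaussian samples takes $\Omega(n^2)$ bits. For regression to accuracy $\epsilon$ with subquadratic memory, the bound of Sharan, Sidford and Valiant [10] was recently improved to $\Omega(n\log(1/\epsilon))$ samples [11], which is linear at constant accuracy. Trade-offs are also known for tensor PCA [12], sparse PCA [13] and non-Gaussian component analysis [14]. We know of no published superlinear lower bound for detecting a strong low-rank covariance change with superlinear memory.

*Several techniques* come from elsewhere. Klartag and Regev [15] used the spherical Radon transform for communication bounds. The moment computation for our binary prior follows the successive orthogonalization in [10]. Lemma 3 is inspired by the comparison of quadratic and linear channels in spiked models [16], and it uses a lower-tail argument of Talagrand [17]. Lemma 4 uses a Harnack inequality in the style of Wang [18].

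## II. Problem Setup

### A. Emerging communities

As in [1], the observations $v_t\in\mathbb R^n$ are independent, with

$$v_t\sim\mathcal N(0,\sigma^{-2}I)\quad(t\le\tau),\qquad v_t\sim\mathcal N\big(0,(AA^\top+\sigma^2I)^{-1}\big)\quad(t>\tau).$$

The change time $\tau$ and the membership matrix $A\in\mathbb R^{n\times m}$ are unknown. Let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues of $AA^\top$. For a 0–1 indicator matrix these are the community sizes. Put $\beta_i=\lambda_i/\sigma^2$ and multiply the data by $\sigma$. The precision matrix then changes from $I$ to $I+\sum_i\beta_iu_iu_i^\top$, where $U=(u_1,\dots,u_m)$ is orthonormal.

Both real-valued and 0–1 memberships are allowed in [1]. We consider two problems.

1. *Real-valued memberships.* Here $A$ is any real matrix with the given $\lambda_i$.
2. *Two centered communities.* Here $n$ is even, $A$ is the indicator matrix of any partition into two halves, and the procedure sees $v_t$ after its coordinate average is subtracted.

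The second problem needs the centering. Without it, the variance of the average changes, and monitoring that one number detects the change without finding any community.

### B. Procedures with bounded memory

An *$s$-bit procedure* has states $M_t=F_t(M_{t-1},v_t,\text{seed})\in\{0,1\}^s$. The maps $F_t$ are arbitrary measurable functions, and the random seed is free. One absorbing state is the alarm, first reached at time $T$. Define

$$\mathrm{EDD}_A(T)=\sup_{\tau\ge0}\mathbb E_{\tau,A}[T-\tau\mid T>\tau].$$

Let $\mathrm{EDD}^*(s,\gamma)$ be the infimum of $\sup_A\mathrm{EDD}_A(T)$ over $s$-bit procedures with $\mathbb E_\infty T\ge\gamma$. The subscript $\infty$ means that no change occurs. Throughout, $\ell=\log n$.

## III. Detection Procedure

The procedure takes gradient steps for the objective used by the tracker of [1], but tracks as many columns as the memory allows. Put

$$r=\Big\lfloor\frac{s}{n\ell^3}\Big\rfloor,\qquad N_1=\Big\lceil\frac n2\log\frac{n^2}s+4n\log\ell\Big\rceil,\qquad N_2=\lceil n\log\ell\rceil.$$

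**Algorithm 1.** Every $n$ steps, start a new copy of the following routine.

1. Draw a uniformly random $X\in\mathbb R^{n\times r}$ with orthonormal columns.
2. For $N_1$ steps, update $X\leftarrow(I-v_tv_t^\top/n)X$.
3. For $N_2$ further steps, accumulate $S=\sum_tQ^\top v_tv_t^\top Q$. Here $Q$ is an orthonormal basis of the column space of $X$, recomputed from $X$ when needed.
4. Raise the alarm if $\lambda_{\min}(S)\le(\sqrt{N_2}-3\sqrt{s/n})^2$. Otherwise discard the copy.

Stored entries are rounded to multiples of $n^{-6}$. A copy is also discarded if it sees an observation with $|v_t|^2>2n$.

## IV. Theoretical Analysis

### A. Preliminary

**Assumption 1.** The numbers $m$ and $K\ge5$ are fixed, $n\to\infty$, and

1. $\ell^2\le\beta_i\le n^K$ for all $i$;
2. $\ell^{6m+6}\le\log\gamma\le s/n\le n$.

The first condition holds for fixed $\sigma$ and communities of size proportional to $n$. All statements below are for sufficiently large $n$. The constant $C$ may change from line to line.

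Let $\omega$ be the uniform probability on $S^{n-1}$. We use the following functional form of the Busemann–Straus–Grinberg inequality.

**Theorem 1** ([19, inequality (3.19)]). *Let $H$ be a uniformly random $d$-dimensional subspace of $\mathbb R^n$, $0<d<n$, and let $F\varphi(H)$ be the average of $\varphi$ over $S^{n-1}\cap H$. Then $\|F\varphi\|_{L^n}\le\|\varphi\|_{L^{n/d}(\omega)}$.*

We also use Gaussian concentration and two standard facts.

- An $N\times r$ standard Gaussian matrix has least singular value below $\sqrt N-\sqrt r-y$ with probability at most $e^{-y^2/2}$ [20].
- Suppose a set of orthogonal projections of a given rank in $\mathbb R^n$ has uniform measure at least $1/2$. For $y\ge1$, a uniform projection is within Frobenius distance $\sqrt{Cy/n}$ of this set with probability at least $1-e^{-y}$ [21].

For finite measures, write $\mathbb P\le\mathbb Q+\delta$ if $\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)+\delta$ for every event $\mathcal E$. Equivalently, $\mathbb P$ is dominated by $\mathbb Q$ after mass at most $\delta$ is removed. The relation is preserved by applying the same kernel of mass at most one to both sides. Markov's inequality gives

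$$\int(d\mathbb P/d\mathbb Q)^2\,d\mathbb Q\le M\quad\Longrightarrow\quad\mathbb P\le Me^y\,\mathbb Q+e^{-y}.\tag{1}$$

We use the word "law" also for measures of mass below one.

### B. ARL and EDD of the tracker

**Lemma 1.** *Under Assumption 1, Algorithm 1 is an $s$-bit procedure with ARL at least $\gamma$. For every $A$, its delay is at most $\frac n2\log(n^2/s)+O(n\log\ell)$.*

### C. What a bounded memory can learn

In this subsection there is one hidden direction $u$, and $n\le s\le n^2$. Under $\mathbb P_u$, every observation has precision $I+\beta uu^\top$, with $\beta=n^K$. The prior $\pi$ of $u$ is either *spherical* ($\pi=\omega$) or *binary* (uniform on $\{\pm n^{-1/2}\}^n$). Fix $\kappa\ge6$ and put

$$B=\lfloor n/\ell^3\rfloor,\quad d=n-B,\quad q_j=(n/d)^j,\quad D=n/\ell,\quad p=\ell^5,\quad x=\ell^\kappa.$$

Fix the seed and the initial state of a procedure. Cut the stream into blocks of $B$ observations, each viewed as a $B\times n$ matrix $V$, and let $P_V$ be the projection onto the row space of $V$. For $j\le\ell^4$, let $\Pi_j$ list the states at the ends of the first $j$ blocks. Let $\mathbb Q_j$ be its law under $\mathbb P_\infty$.

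A *probe of level* $\rho\in(0,1/4]$ is a unit vector $w$, generated independently of the data given $u$ as follows. Choose $c$ from Lebesgue measure on $[-\sqrt\rho,\sqrt\rho]$, and choose $w$ uniformly subject to $\langle w,u\rangle=c$. Call a function $a\ge0$ a *profile at step $j$ with error $\delta$* if, for every level $\rho$,

$$\mathrm{Law}(\Pi_j,w)\le e^{a(\rho)}\,\mathbb Q_j\times\omega+\delta.\tag{2}$$

At small $\rho$, a profile bounds the evidence that a change has occurred. Bounding the total information about $u$ gives a first, crude profile.

**Lemma 2** (Total information). *Let $(k,\chi)=(\ell^4(s/n+x),\,0)$ for the spherical prior and $(k,\chi)=(3\ell^4\sqrt s,\,512)$ for the binary prior. If $kq_j^2\le n/\ell$, then $kq_j^2+\chi n\rho^4$ is a profile at step $j$ with error $ne^{-x}$. At step $0$, $k$ can be replaced by $2x$.*

The next lemma says that if noisy linear views of a vector carry little evidence, then so does a whole block. Let $g\sim\mathcal N=\mathcal N(0,I_{n-1})$ be independent noise.

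**Lemma 3** (Blocks and linear channels). *Let $(\Theta,\xi)$ have a law of mass at most one, with $\xi$ in the unit ball of $\mathbb R^{n-1}$. Let $\mathbb Q$ and $\mathbb V$ be probability measures. Given $(\Theta,\xi)$, draw $V$ from $L_\xi\,d\mathbb V$, where for all possible $\xi,\xi'$,*

$$\int L_\xi\,d\mathbb V\le1,\qquad\int L_\xi L_{\xi'}\,d\mathbb V\le e^{D\langle\xi,\xi'\rangle^2/4}.\tag{3}$$

*Suppose that for a constant $C_0$ and all $0\le\eta\le225D$,*

$$\mathrm{Law}(\Theta,\sqrt\eta\,\xi+g)\le e^{a+C_0\eta^2/n}\,\mathbb Q\times\mathcal N+\delta.\tag{4}$$

*Then $\mathrm{Law}(\Theta,V)\le e^{a+3x}\,\mathbb Q\times\mathbb V+n(\delta+e^{-x})$.*

The memory constraint enters the recursion through the following lemma. Its quadratic dependence on $\zeta$ is essential.

**Lemma 4** (Compression). *Let $V$ be a standard Gaussian block and $W$ an $s$-bit function of $V$. Given $V$, let $w$ be the direction of an $\mathcal N(0,I+\zeta P_V)$ vector, where $|\zeta|\le1/(4p)$. For all $y\ge1$,*

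$$\mathrm{Law}(W,w)\le\exp\big(3y/p+Cp\zeta^2s/n+4\big)\,\mathrm{Law}(W)\times\omega+2e^{-y}.$$

Projecting a probe onto the kernel of a block raises its level by about the factor $n/d$. Together with Lemmas 3 and 4, this gives the recursion.

**Lemma 5** (One block). *Let $s\le n^2/\ell^9$, and let $a$ be a profile at step $j$ with error $\delta\ge e^{-x}$. For $\rho\le\ell^{-6}$, put*

$$\rho'=\Big(1+\frac1p\Big)\frac nd\,\rho+\frac1n,\qquad\tilde a=\sup_{0\le z\le\ell^{-1/2}}\{a(\rho'+z)-nz^2\}.$$

*Then (2) holds at step $j+1$ and level $\rho$, with error $n^C\delta$ and exponent*

$$(1+3/p)\,\tilde a+Cp\rho^2s/n+Cx.$$

A profile $R\rho^2$ therefore grows by about the factor $(n/d)^2$ per block. Only polylogarithmic evidence accumulates until $R$ approaches $n$.

**Lemma 6** (No early evidence). *Let $c_\pi=1/2$ for the spherical prior and $c_\pi=1/8$ for the binary prior. There is a constant $C_\kappa$ such that, whenever*

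$$1\le N\le c_\pi n\log(n^2/s)-C_\kappa n\log\ell,$$

*every $s$-bit procedure, from every initial state, satisfies*

$$\int\mathbb P_u(T\le N)\,d\pi(u)\le e^{\ell^5x}\,\mathbb P_\infty(T\le N)+e^{-x/2}.$$

*The same holds for every $\beta\le n^K$.*

### D. The optimal delay

**Theorem 2** (Real-valued memberships). *Under Assumption 1,*

$$\mathrm{EDD}^*(s,\gamma)=\frac n2\log\frac{n^2}s+O(n\log\log n).$$

*If the law of $T$ is unchanged when all observations are multiplied by any fixed orthogonal matrix, then the lower bound holds for $\mathrm{EDD}_A(T)$ at each individual $A$. This includes 0–1 indicator matrices, without centering.*

Algorithm 1 is therefore first-order optimal whenever $\log(n^2/s)\gg\log\log n$. The tracker of [1], stored at polylogarithmic precision, uses $n\,\mathrm{polylog}\,n$ bits. Under Assumption 1, no procedure of that size has worst-case delay below $(\frac12-o(1))n\log n$.

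A procedure that is not rotation-invariant could try to exploit the discreteness of the memberships. For two centered communities, this can improve the leading term by at most a constant factor.

**Theorem 3** (Two centered communities). *Let Assumption 1 hold with $m=1$ and $\beta_1=n/(2\sigma^2)$. In the problem of two centered communities,*

$$\frac n8\log\frac{n^2}s-O(n\log\log n)\le\mathrm{EDD}^*(s,\gamma)\le\frac n2\log\frac{n^2}s+O(n\log\log n).$$

With unlimited memory, discreteness helps much more. Following [22], raise the alarm when a batch $V$ of $N$ observations has $|Vu|^2\le2N/(1+\beta_1)$ for some balanced binary $u$. This has probability at most $2^n(2e/(1+\beta_1))^{N/2}$ before the change and at least $1/2$ after it. For fixed $\sigma$, the resulting delay is $O(n/\log n)$. A memory of $n^{2-\epsilon}$ bits th us costs a factor of order at least $\log^2n$.

## V. Conclusion

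Under Assumption 1, subspace tracking with as many columns as the memory allows is optimal for real-valued memberships, up to $O(n\log\log n)$ observations. Both lower bounds persist for larger $\gamma$, since $\mathrm{EDD}^*$ is monotone in $\gamma$. The results are asymptotic, and we have not optimized the powers of $\log n$. We have not closed the factor of four in Theorem 3, nor treated the switching-membership problem of [1].

## Appendix

Let $f_1(c)\propto(1-c^2)^{(n-3)/2}$ be the density of one coordinate under $\omega$. Given $u$, a probe has density $\mathbf 1\{c^2\le\rho\}/f_1(c)$ relative to $\omega$, where $c=\langle w,u\rangle$. Outside the proof of Lemma 3, we write

$$L_\xi(V)=(1+\beta|\xi|^2)^{B/2}e^{-\beta|V\xi|^2/2}.$$

Thus $L_u=d\mathbb P_u/d\mathbb P_\infty$ on one block.

### Proof of Lemma 1

At most $O(\ell)$ copies are alive at once. Each stores $O(nr)$ numbers of $O(\ell)$ bits, so the total is at most $s$ bits.

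Without a change, the vectors $Q^\top v_t$ are standard Gaussian given $X$. By the singular value bound, a copy raises the alarm with probability at most $e^{-2s/n}\le1/(2\gamma)$. Hence $\mathbb P_\infty(T\le t)\le t/(2\gamma)$, and $\mathbb E_\infty T\ge\gamma$.

Now consider a copy started after the change, and let $\Sigma$ be the post-change covariance. With probability $1-e^{-\Omega(r)}$, the initial column space contains a unit vector $y_0$ with $|U^\top y_0|^2\ge r/(2n)$. Condition on such an initial matrix. Put $y_t=(I-v_tv_t^\top/n)y_{t-1}$ and write $y_t=Ub_t+z_t$, with $U^\top z_t=0$.

We have $U^\top\Sigma U\preceq\ell^{-2}I$. Gaussian fourth moments give, conditionally on $y_t$,

$$\mathbb E|y_{t+1}|^2\le|y_t|^2-\frac{y_t^\top\Sigma y_t}{2n},\qquad\mathbb E|z_{t+1}|^2\le\Big(1-\frac{n-1}{n^2}\Big)|z_t|^2+\frac{|b_t|^2}{n\ell^2},$$

$$|\mathbb E(b_{t+1}-b_t)|\le\frac{|b_t|}{n\ell^2},\qquad\mathbb E|b_{t+1}-b_t|^2\le\frac{3m\,y_t^\top\Sigma y_t}{n^2\ell^2}.$$

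The first inequality gives $\sum_t\mathbb E\,y_t^\top\Sigma y_t\le2n$. Split $b_t-b_0$ into its drift and its martingale part. Since $N_1\le n\ell$, the last two inequalities give $\max_{t\le N_1}\|b_t-b_0\|_{L^2}\le C|b_0|/\ell$. The second inequality then gives

$$\mathbb E|z_{N_1}|^2\le2e^{-N_1/n}+C|b_0|^2/\ell^2.$$

By Markov's inequality, with probability $1-O(1/\ell)$,

$$\frac{|b_{N_1}|^2}{|y_{N_1}|^2}\ge\frac1C\min\Big\{1,\frac{|b_0|^2e^{N_1/n}}\ell\Big\}\ge\frac{\sqrt s}{4Cn}.$$

With probability $1-e^{-\Omega(n)}$, every observation seen by the copy has $|v_t|^2\le2n$. The updates are then contractions, so the total rounding error is $O(n^{-3})$, which is negligible compared with $|b_0|$.

The column space of $X$ therefore contains a unit vector of variance at most $1-\sqrt s/(Cn)$. With probability $1-e^{-s/(2n)}$, it follows that

$$\sqrt{\lambda_{\min}(S)}\le\Big(1-\frac{\sqrt s}{2Cn}\Big)\big(\sqrt{N_2}+\sqrt{s/n}\big)+1\le\sqrt{N_2}-3\sqrt{s/n}.$$

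Copies on disjoint time intervals succeed independently. Whatever the past, the expected delay is at most $(N_1+N_2+2n)(1+O(1/\ell))$. ∎

### Proof of Lemma 2

*Spherical prior.* Let $\bar{\mathbb P}=\int\mathbb P_u\,d\omega$ on one block. Let $\bar{\mathbb Q}_j$ be the law of $\Pi_j$ when the blocks are independent with law $\bar{\mathbb P}$.

A block from $\mathbb P_u$ can be generated from a uniform $d$-dimensional subspace $H\ni u$, without knowing $u$. Take a uniform orthonormal basis of $H^\perp$ as rows. Multiply on the left by the square root of an independent $B\times B$ Wishart matrix with $n-1$ degrees of freedom. Then scale by $\sqrt{\beta/(1+\beta)}$ and add independent Gaussian noise of variance $1/(1+\beta)$.

Thus $\mathbb P_u(\mathcal E)$ is the average over $H\ni u$ of a function $\psi(H)\in[0,1]$ with mean $\bar{\mathbb P}(\mathcal E)$. The dual of Theorem 1 bounds its $L^{n/B}$ norm by $\|\psi\|_{n/(n-1)}$, so

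$$\int\mathbb P_u(\mathcal E)^{n/B}\,d\omega(u)\le\bar{\mathbb P}(\mathcal E)^{(n-1)/B}.$$

Let $W$ be an $s$-bit function of the block. Summing over its values gives

$$\mathbb E\Big(\frac{\mathbb P_u(W)}{\bar{\mathbb P}(W)}\Big)^{d/B}\le\sum_i\bar{\mathbb P}(W=i)^{1-1/B}\le2^{s/B}.$$

Hence $\mathrm{Law}(u,W)\le e^y\,\omega\times\bar{\mathbb P}(W\in\cdot)+e^{(s-dy)/B}$.

Put $k_j=(x+s/B)(q_j-1)$. Apply the last bound for each value of $\Pi_j$, with $y=(s+B(k_j+x))/d=k_{j+1}-k_j$. By induction,

$$\mathrm{Law}(u,\Pi_j)\le e^{k_j}\,\omega\times\bar{\mathbb Q}_j+je^{-x}.$$

The second moment of $d\bar{\mathbb P}/d\mathbb P_\infty$ is at most $\int(1-c^2)^{-B/2}f_1(c)\,dc\le2$. So that of $d\bar{\mathbb Q}_j/d\mathbb Q_j$ is at most $2^j$. By (1), we may replace $\bar{\mathbb Q}_j$ by $\mathbb Q_j$, with exponent $2k_j+x+j\le kq_j^2$ and error $(j+1)e^{-x}$. Applying the probe kernel proves the claim. At step $0$, the function $0$ is a profile.

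*Binary prior: one block.* Let $h=\lceil\sqrt s\rceil$ and $\ell^4\sqrt s\le k'\le n/\ell$. Let $\nu\le e^{k'}\pi$ be a probability measure.

For a projection $P$ of rank at most $h$, Gaussian linearization and $\cosh t\le e^{t^2/2}$ give $\int e^{0.45n|Pu|^2}d\pi\le10^{h/2}$. Therefore

$$\int e^{0.45n|Pu|^2}\,d\nu\le e^{1.01k'}.\tag{5}$$

For unit vectors $u_1,\dots,u_h$, let $P_i$ project onto the span of $u_1,\dots,u_{i-1}$. Expanding $\det(I+\beta\sum_iu_iu_i^\top)$ one vector at a time gives

$$\mathbb E_\infty\prod_{i\le h}L_{u_i}\le\prod_{i\le h}\min\{(1-|P_iu_i|^2)^{-1},\,1+\beta\}^{B/2}.$$

Integrate the last factor over $u_h\sim\nu$.

- Where $|P_hu_h|^2\le0.1$, the factor is at most $e^{B|P_hu_h|^2/1.8}$. By (5) and Jensen's inequality, this region contributes at most $e^{1.25k'B/n}$.
- The rest contributes at most $(1+\beta)^{B/2}e^{1.01k'-0.045n}\le1$.

Repeating for the other factors yields $\|\int L_u\,d\nu\|_{L^h(\mathbb P_\infty)}\le2e^{1.25k'B/n}$. Put $y=1.3k'B/n$. By Hölder's inequality, every event with $\mathbb P_\infty(\mathcal E)\ge4^{-s}$ satisfies

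$$\int\mathbb P_u(\mathcal E)\,d\nu\le e^y\,\mathbb P_\infty(\mathcal E).\tag{6}$$

Let $\mathcal S=\{u:\mathbb P_u(\mathcal E)>e^y\mathbb P_\infty(\mathcal E)\}$. Then $\pi(\mathcal S)<e^{-k'}$, since otherwise $\nu=\pi(\cdot\mid\mathcal S)$ would violate (6). Extend $e^{k'}\pi|_{\mathcal S}$ to a probability measure $\nu\le e^{k'}\pi$. Then (6) gives $\int_{\mathcal S}\mathbb P_u(\mathcal E)\,d\pi\le e^{y-k'}\mathbb P_\infty(\mathcal E)$.

The values of an $s$-bit function $W$ whose null probability is below $4^{-s}$ have total $\mathbb P_u$-probability at most $(1+\beta)^{B/2}2^{-s}\le e^{-k'}$. Hence

$$\mathrm{Law}(u,W)\le e^y\,\pi\times\mathbb P_\infty(W\in\cdot)+2e^{y-k'}.$$

Now put $k_j=\ell^4\sqrt s\,q_j^2$ and take $k'=1.5k_j$. Then $k_j+y\le k_{j+1}$, and induction gives

$$\mathrm{Law}(u,\Pi_j)\le e^{k_j}\,\pi\times\mathbb Q_j+je^{-x}.\tag{7}$$

*Binary prior: the probe.* The marginal density of the probe relative to $\omega$ has second moment $\mathbb E\,\mathcal K(\langle u,u'\rangle)$, for independent $u,u'\sim\pi$. By Bayes' rule,

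$$\mathcal K(z)=\frac1{f_1(z)}\iint_{[-\sqrt\rho,\sqrt\rho]^2}f(z\mid c_1,c_2)\,dc_1\,dc_2.$$

Here $f(\cdot\mid c_1,c_2)$ is the density of $c_1c_2+\sqrt{(1-c_1^2)(1-c_2^2)}\,z'$, where $z'$ is a coordinate of a uniform point of $S^{n-2}$. For $|z|\le1/2$ this gives

$$\mathcal K(z)\le C\exp\Big(\frac n2\big[z^2+z^4-(|z|-\rho)_+^2\big]\Big).$$

Each of the $n+1$ values $z$ of $\langle u,u'\rangle$ has probability at most $e^{-nz^2/2}$. Also $z^4\le(|z|-\rho)^2$ when $2\rho\le|z|\le1/2$. So the values with $|z|\le1/2$ contribute at most $Cne^{8n\rho^4}$.

For all $z$ we have $\mathcal K(z)\le1/f_1(\sqrt\rho)\le e^{n\rho}$. The remaining values therefore contribute at most $2e^{n\rho-n/8}\le2e^{512n\rho^4}$.

The second moment is thus at most $n^2e^{512n\rho^4}$. Combine (7) with (1), taking $y=k_j+x$. At step $0$, use (1) alone with $y=x$. ∎

### Proof of Lemma 3

By (4) with $\eta=0$, after removing mass $\delta$ we can write the law of $(\Theta,\xi)$ as $e^a\,\mathbb Q(d\Theta)\,\mu_\Theta(d\xi)$. The total masses satisfy

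$$|\mu_\Theta|\le1,\qquad e^a\,\mathbb E_{\mathbb Q}|\mu_\Theta|\le1.\tag{8}$$

*Pruning.* Let $z_i=2^{-i}$ for $1\le i\le i_*$, where $i_*$ is the last index with $Dz_i^2\ge x$. Fix $\Theta$ and put $\mu^0=\mu_\Theta$. At stage $i$, call $\xi$ *heavy* if

$$\mu^{i-1}\{\xi':|\langle\xi,\xi'\rangle|\ge z_i\}>e^{-Dz_i^2}.$$

Obtain $\mu^i$ by deleting the heavy points. We show that a linear channel would expose heavy points, so they must have little mass.

*A lower-tail estimate.* Fix a stage, and write $z=z_i$, $E=Dz^2\ge x$ and $h^2=Dz$. Let $\xi$ be heavy. For one choice of sign, the set $\{\xi':\pm\langle\xi,\xi'\rangle\ge z\}$ has $\mu^{i-1}$-mass at least $e^{-E}/2$. Let $\nu$ be the normalized restriction of $\mu^{i-1}$ to this set. The earlier stages ensure that, for integers $b\ge1$,

$$(\nu\times\nu)\{\langle\xi',\xi''\rangle>2^bz\}\le2e^{(1-4^b)E}.$$

Put $\phi_{\xi'}(g)=e^{h\langle g,\xi'\rangle-h^2|\xi'|^2/2}$, and define

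$$X=\int\phi_{\xi'}\,d\nu,\qquad Y=\iint_{\langle\xi',\xi''\rangle>4z}\phi_{\xi'}\phi_{\xi''}\,d\nu\,d\nu.$$

Since $\mathbb E\phi_{\xi'}\phi_{\xi''}=e^{h^2\langle\xi',\xi''\rangle}$, we have

$$\mathbb EX=1,\qquad\mathbb EY\le\sum_{b\ge2}2e^{(1+2^{b+1}-4^b)E}\le3e^{-7E},\qquad\mathbb EX^2\le2e^{4E}.$$

Recall that $z\ge n^{-1/2}$. By the Paley–Zygmund and Markov inequalities, the set $\mathcal G=\{X\ge1/2,\ Y\le z\}$ has Gaussian measure at least $e^{-5E}$. On $\mathcal G$,

$$|\nabla\log X|^2\le h^2(4z+Y/X^2)\le8E.$$

By Gaussian concentration, $g$ is within distance $\sqrt{10E}$ of $\mathcal G$ with probability at least $1/2$. Since $\log X$ is convex, on this event

$$\log X(g)\ge-\log2-\sqrt{80}\,E\ge-10E.$$

*Heavy points are rare.* Define a statistic that does not depend on $\xi$:

$$Z_\Theta(y)=\int\cosh(h\langle y,\xi'\rangle)\,e^{-h^2|\xi'|^2/2}\,d\mu_\Theta(\xi').$$

Its mean under $\mathcal N$ is $|\mu_\Theta|$. Take $\eta=225Dz$, so that $h\sqrt\eta\,z=15E$. For heavy $\xi$, with probability at least $1/2$,

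$$Z_\Theta(\sqrt\eta\,\xi+g)\ge\tfrac14e^{-E}e^{15E}X(\pm g)\ge e^{3E}.$$

Also $C_0\eta^2/n\le E$, because $D/n\to0$. By (4), Markov's inequality and (8), the total mass deleted at this stage is at most

$$2\big(e^{a+E}e^{-3E}\,\mathbb E_{\mathbb Q}|\mu_\Theta|+\delta\big)\le2(e^{-2x}+\delta).$$

*The remaining measure.* Let $\mu^*=\mu^{i_*}$. Since $Dz_{i_*}^2<4x$, splitting into dyadic ranges gives, for $\mu^*$-almost every $\xi$,

$$\int e^{D\langle\xi,\xi'\rangle^2/4}\,d\mu^*(\xi')\le e^x+i_*\le2e^x.$$

By (3), the density $\Phi=\int L_\xi\,d\mu^*$ satisfies $\int\Phi^2\,d\mathbb V\le2e^x|\mu_\Theta|$. Its mass on $\{\Phi>e^{3x}\}$ is therefore at most $2e^{-2x}|\mu_\Theta|$. Average using (8), and add the errors from the $O(\ell)$ stages. ∎

### Proof of Lemma 4

Let $\nu_P$ be the law of $w$ given $P_V=P$. For projections $P,P'$ of rank $B$, put $\Sigma=I+\zeta P$, $\Sigma'=I+\zeta P'$ and $\Delta=\Sigma'^{1/2}\Sigma^{-1}\Sigma'^{1/2}-I$. Then $\|\Delta\|\le2|\zeta|$ and $\|\Delta\|_F\le2|\zeta|\,\|P-P'\|_F$.

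Under $\mathcal N(0,\Sigma')$, the likelihood ratio of the two Gaussians has $p$-th moment

$$\det(I+\Delta)^{p/2}\det(I+p\Delta)^{-1/2}\le e^{p^2\|\Delta\|_F^2/2}.$$

Hölder's inequality gives, for every set $\mathcal S$,

$$\nu_P(\mathcal S)\le\nu_{P'}(\mathcal S)^{1-1/p}\exp\big(2p\zeta^2\|P-P'\|_F^2\big).\tag{9}$$

Let $b$ be the exponent in the lemma. Let $\mathcal S_i$ be the set where the density of $w$ given $W=i$, relative to $\omega$, exceeds $e^b$. Put $\epsilon_i=\mathbb P(w\in\mathcal S_i\mid W=i)$, so that $\omega(\mathcal S_i)\le e^{-b}\epsilon_i$. It suffices to show that $\epsilon=\mathbb E\epsilon_W\le2e^{-y}$.

The average of $\nu_{P'}$ is $\omega$, so $\nu_{P'}(\mathcal S_i)\le2\omega(\mathcal S_i)$ for at least half of all $P'$. Apply concentration to each of these at most $2^s$ sets of projections. Except with probability $e^{-y}$, $P_V$ is within squared distance $C'(s+y)/n$ of all of them.

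Put $h=2C'p\zeta^2(s+y)/n$. By (9) and Jensen's inequality,

$$\epsilon=\mathbb E\,\nu_{P_V}(\mathcal S_W)\le e^{-y}+e^h(2e^{-b}\epsilon)^{1-1/p}.$$

If $\epsilon>2e^{-y}$, this implies $e^{-y/p}\le4e^{h-b/2}$, that is, $b\le2(h+\log4+y/p)$. For $C=4C'$ and large $n$, this contradicts the definition of $b$. ∎

### Proof of Lemma 5

*Step 1: project the probe.* Let $V$ be block $j+1$ and $w$ a probe of level $\rho$. Write $w=\alpha w'+\sqrt{1-\alpha^2}\,\bar w$, where $w'\in\ker V$ and $\bar w\in(\ker V)^\perp$ are unit vectors. Put

$$c=\langle w,u\rangle,\qquad c'=\langle w',u\rangle,\qquad\xi=u-c'w'.$$

Let $\zeta_0=C(\rho+\sqrt{x/B})$ and $\mathcal I=\{\alpha\ge0:|1-\alpha^2-B/n|\le\zeta_0B/n\}$.

The matrix $V_0=V(I-uu^\top)$ is standard Gaussian on $u^\perp$. Except with probability $e^{-\Omega(n)}$, its least singular value is at least $\sqrt n/2$ and $|Vu|\le\sqrt{n/\beta}$. In that case $\|P_V-P_{V_0}\|\le n^{-2}$. Moreover, $|P_{V_0}w|^2/(1-c^2)$ has the $\mathrm{Beta}(B/2,(d-1)/2)$ law. Chi-square tail bounds show that, after removing mass $e^{-x}$,

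$$\alpha\in\mathcal I,\qquad|c-\alpha c'|\le n^{-2},\qquad c'^2\le\rho'.\tag{10}$$

Under the reference measure $\omega\times\mathbb P_\infty$ for $(w,V)$, these variables have the following laws.

- The vector $w'$ is uniform, and $\bar w$ is uniform in the row space of $V$.
- The number $\alpha$ is independent of them and of $V$. Its density $f_2(\alpha)\propto\alpha^{d-1}(1-\alpha^2)^{B/2-1}$ is at most $n$.
- Given $w'$, the block has a law $\mathbb V$ on matrices with rows in $w'^\perp\cong\mathbb R^{n-1}$. Its density relative to the standard Gaussian law is proportional to $\det(VV^\top)^{1/2}$. Indeed, both laws are rotation-invariant, and their Gram matrices are Wishart with $n$ and $n-1$ degrees of freedom.

Given $u$, the true density relative to this reference is $\mathbf 1\{c^2\le\rho\}L_u(V)/f_1(c)$. Since $Vu=V\xi$, we have $L_u\le(1-c'^2)^{-B/2}L_\xi$. With $\tilde\alpha^2=\alpha^2(1-c'^2)/(1-\alpha^2c'^2)$, direct substitution gives

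$$f_2(\alpha)\,\frac{f_1(c')}{f_1(\alpha c')}\,(1-c'^2)^{-B/2}=\frac{f_2(\tilde\alpha)}{1-c'^2}.$$

On (10) we also have $f_1(\alpha c')\le2f_1(c)$, and so

$$f_2(\alpha)\frac{L_u(V)}{f_1(c)}\le n^2\,\frac{L_\xi(V)}{f_1(c')}.$$

Thus, at the cost of a factor $n^2$, we may generate the variables in a different order. First draw a probe $w'$ of level $\rho'$. Next draw $V$ from $L_\xi\,d\mathbb V$. Finally draw $\alpha$ from Lebesgue measure on $\mathcal I$, and draw $\bar w$ uniformly. The last draws do not involve $u$.

*Step 2: verify (3).* For $\Gamma\succeq0$, the substitution $V\mapsto V(I+\Gamma)^{-1/2}$ can only decrease $\det(VV^\top)$. Hence

$$\int e^{-\operatorname{tr}(V\Gamma V^\top)/2}\,d\mathbb V\le\det(I+\Gamma)^{-B/2}.$$

It follows that $\int L_\xi\,d\mathbb V\le1$ and

$$\int L_\xi L_{\xi'}\,d\mathbb V\le\Big(1-\frac{\beta^2\langle\xi,\xi'\rangle^2}{(1+\beta|\xi|^2)(1+\beta|\xi'|^2)}\Big)^{-B/2}.$$

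Here $|\xi|^2,|\xi'|^2\ge3/4$. The right side is at most $e^{2B\langle\xi,\xi'\rangle^2}$ when $|\langle\xi,\xi'\rangle|\le1/2$. It is always at most $(1+\beta)^{B/2}\le e^{D/16}$. This proves (3).

*Step 3: verify (4).* Take $\Theta=(\Pi_j,w')$ and $\mathbb Q=\mathbb Q_j\times\omega$. Let $y=\sqrt\eta\,\xi+g\in w'^\perp$, $w''=y/|y|$ and $c''=\langle w'',u\rangle$. After removing mass $e^{-x}$,

$$c''^2\le z:=C(\eta+x)/n\le\ell^{-1/2},\qquad\big||y|-\sqrt n\big|\le C(\eta/\sqrt n+\sqrt x).\tag{11}$$

Given $c'$, the component of $y$ along $\xi$ is normal with variance one, and the length of the remainder is an independent $\chi_{n-2}$ variable. Changing to polar coordinates shows that $(c',c'',|y|)$ has Lebesgue density at most $C\sqrt n$ on (11). Given these three numbers and $u$, the orthonormal pair $(w',w'')$ is uniform subject to its inner products with $u$.

We simulate this pair from a single probe. Take a probe $w_1$ of level $\rho'+z$ and a uniform unit vector $w_2\perp w_1$. Their inner products with $u$ have joint density at least $\sqrt n/C$ on the rectangle

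$$|c_1|\le\sqrt{\rho'+z},\qquad|c_2|\le n^{-1/2}.$$

Now rotate the pair by a uniform angle within its plane. Every centered circle of radius at most $\sqrt{\rho'+z}$ has a fraction at least $1/(C\sqrt n)$ of its length in the rectangle. After the rotation, the density is therefore at least $1/C$ on the whole disc of that radius. This disc contains $(c',c'')$.

The simulation uses only $w_1$, and it sends a uniform $w_1$ to a uniform pair. By (2), the law of $(\Pi_j,w',w'',|y|)$ is dominated, with error $n^C\delta$, by $n^Ce^{a(\rho'+z)}$ times a product measure. The factors are $\mathbb Q_j$, the uniform law on pairs, and Lebesgue measure on the interval in (11).

On that interval, the $\chi_{n-1}$ density is at least $e^{-C(\eta^2/n+x)}$. Also $a(\rho'+z)\le\tilde a+nz^2\le\tilde a+C\eta^2/n+x$. Thus (4) holds with $\tilde a+Cx$ in place of $a$ and error $n^C\delta$.

Lemma 3 and Step 1 now give

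$$\mathrm{Law}(\Pi_j,V,w)\le e^{\tilde a+C_1x}\,\mathbb Q_j\times\mathbb M+n^C\delta.\tag{12}$$

Under $\mathbb M$, the block $V$ is standard Gaussian, $\alpha$ has Lebesgue measure on $\mathcal I$, and $w$ is uniform subject to $|(I-P_V)w|=\alpha$.

*Step 4: compress.* Let $\mathbb M_\zeta$ be the law of $(V,w)$ in Lemma 4. Under it, $(1-\alpha^2)/\alpha^2=(1+\zeta)\chi_B^2/\chi_d^2$, independently of $V$.

With probability at least $1/2$, the ratio $\chi_B^2/\chi_d^2$ equals $(B/d)(1+O(B^{-1/2}))$. For such a value, $\alpha$ sweeps all of $\mathcal I$ as $\zeta$ ranges over $[-4\zeta_0,4\zeta_0]$, and $|d\alpha/d\zeta|\le1$. Hence

$$\mathbb M\le2\int_{-4\zeta_0}^{4\zeta_0}\mathbb M_\zeta\,d\zeta.$$

Since $\zeta_0=O(\ell^{-6})$, the total weight is below one and Lemma 4 applies. Use it for each value of $\Pi_j$, with $W$ the next recorded state and $y=\tilde a+(C_1+1)x$. In (12), this adds at most $2e^{-x}$ to the error and $3y/p+Cp\zeta_0^2s/n+4$ to the exponent. Finally, $ps/(nB)\le1$ gives $p\zeta_0^2s/n\le C(p\rho^2s/n+x)$. ∎

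### Proof of Lemma 6

Replacing $v_t$ by $\sqrt\theta\,v_t+\sqrt{1-\theta}\,g_t$, with fresh standard Gaussian $g_t$, preserves $\mathbb P_\infty$ and lowers $\beta$ to any desired value. So we may take $\beta=n^K$. The conclusion is linear in the probabilities, so we may fix the seed.

Freeze the state after time $N$ and put $J=\lceil N/B\rceil$. Then $J\le\ell^4$ and $q_J\le2e^{N/n}$.

Take $k,\chi$ from Lemma 2. Let $\rho_*=\ell^{-6}$ for the spherical prior and $\rho_*=(k/n)^{1/4}$ for the binary prior. Define

$$R_0=k/\rho_*^2+16\chi n\rho_*^2,\qquad R_j=(1+8/p)^jq_j^2R_0.$$

For the spherical prior, $R_0\le2\ell^{16}xs/n$. For the binary prior, $R_0\le C\ell^2n(s/n^2)^{1/4}$. With $C_\kappa$ large enough, the condition on $N$ gives in both cases

$$R_J\le n/\ell^6,\qquad\rho_*\le\ell^{-6},\qquad R_0\ge\ell^{12}s/n.$$

In particular, the size conditions of Lemmas 2 and 5 hold.

Let $x_0=2x$ and $x_{j+1}=(1+3/p)x_j+Cx$. We claim that

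$$a_j(\rho)=R_j\rho^2+x_j+\chi n\rho^4\,\mathbf 1\{\rho>4\rho_*\}$$

is a profile at step $j$ with error $n^{C(j+1)}e^{-x}$. Lemma 2 proves this for $j=0$. It also proves it at every step for $\rho>\rho_*$.

For the inductive step at $\rho\le\rho_*$, we use Lemma 5. Note that $\rho'\le2\rho_*$. If $\rho'+z>4\rho_*$, then $\rho'+z\le2z$, so the quartic term is at most $16\chi nz^4\le nz^2/2$. For the quadratic term,

$$\begin{aligned}R_j(\rho'+z)^2&\le(1+1/p)^3(n/d)^2R_j\rho^2+(1+p)R_j(z+1/n)^2\\&\le(1+1/p)^3(n/d)^2R_j\rho^2+nz^2/2+1.\end{aligned}$$

Thus $\tilde a\le(1+1/p)^3(n/d)^2R_j\rho^2+x_j+1$. Since $Cps/n\le R_j/p$, the exponent in Lemma 5 is at most $R_{j+1}\rho^2+x_{j+1}$. This proves the claim.

Finally take $\rho=1/n$, so that the probe kernel has mass $2/\sqrt n$. We have $a_J(1/n)\le C\ell^4x$, and the error is at most $e^{C\ell^5-x}$. Apply (2) to the event $\{T\le N\}$ and multiply by $\sqrt n/2$. ∎

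### Proof of Theorem 2

Lemma 1 gives the upper bound. For the lower bound, let $N=\lfloor\frac n2\log(n^2/s)-Cn\log\ell\rfloor$, with $C$ large depending on $m$. We may assume $N\ge1$.

Suppose that $\mathbb E_\infty T\ge\gamma$. Then some multiple $\tau$ of $N$ has $\mathbb P_\infty(T>\tau)>0$ and

$$\mathbb P_\infty(T\le\tau+N\mid T>\tau)\le2N/\gamma.\tag{13}$$

Otherwise $T$ would have a geometric tail, giving $\mathbb E_\infty T\le\gamma/2$.

Draw $U$ uniformly. Let $\epsilon_i$ be the conditional probability in (13) when the precision changes at time $\tau$ to $I+\sum_{b\le i}\beta_bu_bu_b^\top$, averaged over $U$. Thus $\epsilon_0\le2N/\gamma$.

To compare $\epsilon_i$ with $\epsilon_{i-1}$, condition on the seed, the first $\tau$ observations, the vectors $u_1,\dots,u_{i-1}$, and the coordinates of all later observations along these vectors. These have the same law in both experiments. What remains is the spherical experiment of Lemma 6 in dimension $n-i+1$.

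Apply that lemma with $\kappa=6(m-i+1)$. Then

$$\epsilon_i\le e^{\ell^5y_i}\epsilon_{i-1}+e^{-y_i/2},\qquad y_i=(1+o(1))\,\ell^{6(m-i+1)}.$$

Since $y_i$ is much larger than $\ell^5\sum_{b>i}y_b$, iteration gives

$$\epsilon_m\le e^{2\ell^{6m+5}}\cdot\frac{2N}\gamma+e^{-\ell^5}\le\frac1n.$$

Some $A$ therefore has $\mathrm{EDD}_A(T)\ge N(1-1/n)$. For a rotation-invariant procedure, $\mathrm{EDD}_A(T)$ is the same for all $A$ with the given eigenvalues. ∎

### Proof of Theorem 3

For two equal communities, $AA^\top=\frac12\mathbf 1\mathbf 1^\top+\frac n2uu^\top$, where $u\in\{\pm n^{-1/2}\}^n$ is balanced. Adding independent standard Gaussian noise along $\mathbf 1/\sqrt n$ turns the rescaled centered observations into the rank-one experiment with $\beta=n/(2\sigma^2)$. Centering reverses this operation. The two problems are therefore equivalent, and Lemma 1 gives the upper bound.

For the lower bound, take $N=\lfloor\frac n8\log(n^2/s)-C_6n\log\ell\rfloor$, which we may assume is positive. Choose $\tau$ as in (13). The uniform law on balanced vectors is at most $n$ times the binary prior. By Lemma 6 with $\kappa=6$, the conditional probability of an alarm within $N$ steps, averaged over balanced vectors, is at most

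$$n\big(e^{\ell^{11}}\cdot2N/\gamma+e^{-\ell^6/2}\big)\le1/n.$$

Some partition therefore has delay at least $N(1-1/n)$. ∎
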